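\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}

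\begin{document}

\title{Maintaining the solution of an M-matrix system by local solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to maintain a $(1+\eps)$-approximation of every coordinate of
$M^{-1}b$ while the entries of a nonsingular $n\times n$ M-matrix $M$ and of a
vector $b\ge0$ change one at a time. The matrix need not be symmetric or
diagonally dominant. The \emph{movement} of an update sequence is the
degree-weighted sum of the absolute changes in the logarithms of the
coordinates. Suppose that the solution stays positive, and that $1/\eps$ and the
numbers $M_{vv}(M^{-1})_{vv}$ are at most quasi-polynomial in $n$. Starting from
a diagonal system, we process $T$ adaptively chosen updates of movement $\Delta$
with $O(n)+(T+\Delta)\,n^{o(1)}/\eps$ expected arithmetic operations. For
$\eps\ge1/n$ this is optimal in the worst case up to the factor $n^{o(1)}$. In
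particular, on any directed graph with $m\ge n$ edges, total expected time
$m^{1+o(1)}/\eps$ suffices to maintain all Katz centralities under insertions
only or deletions only, or all hitting times of a growing or shrinking set, as
long as these values are quasi-polynomially bounded.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Personalized PageRank (PPR), Katz centrality, hitting times and escape
probabilities are all solutions of linear systems $Mx=b$ in which $b\ge0$ and
$M$ is an \emph{M-matrix}: its off-diagonal entries are nonpositive, and its
inverse exists and is nonnegative. One such system can be solved in nearly linear
time, even on a directed graph, with polylogarithmic dependence on the
condition number~\cite{CKK18,AJSS19}. Recent work also treats entrywise relative
accuracy~\cite{GNY25,FGY25}, the natural guarantee when coordinates differ by
orders of magnitude.

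Much less is known when the graph changes. Dynamic algorithms that use local
pushes or stored random walks~\cite{BCG10,ZLG16,PSYZ26} pay polynomially for the
length of the relevant walks, which is $1/\alpha$ for PPR with teleportation
parameter $\alpha$. Dynamic matrix inversion~\cite{San04,BNS19} has no such
dependence, but spends time superlinear in $n$ on each update. Dynamic Laplacian
solvers answer resistance and energy queries in sublinear time~\cite{DGGP19},
and recently in subpolynomial time under insertions~\cite{Inc26}. These solvers
are for undirected graphs, and they do not keep every coordinate to relative
accuracy.

For \emph{local} computation on a static undirected graph, the dependence on the
walk length has just been removed. The push method of Andersen, Chung, and
Lang~\cite{ACL06} takes $O(1/(\alpha\eps))$ time. The active-set method of Wei
and Yang, incorporated in~\cite{CWY26}, takes $\Ot(\eps^{-2})$ time, and Li, Xu,
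Yang, and Zhou~\cite{LXYZ26} reach $\eps^{-1-o(1)}$ with idealized linear
solves. Thus a local PPR query costs about as much as writing down its answer.
We ask the same of an update: \textit{can a linear system be maintained in time
proportional to the change in its solution, even when the walks are long?}

\begin{table}[h]
\centering
\caption{Total time to maintain all coordinates of $(I-A)^{-1}b$ under $m$
monotone updates, in the setting of Corollary~\ref{cor:monotone}. Here $W$ bounds
$\|(I-A)^{-1}\|_\infty$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
Method & Complexity\\
\midrule
Solving again after each update~\cite{CKK18,AJSS19} & $\Ot(m^2)$\\
Dynamic matrix inversion~\cite{San04,BNS19} & $mn^{c}$ for a constant $c>1$\\
Truncated power series (folklore) & $\Ot(m\,\mathrm{poly}(W)/\eps)$\\
\midrule
\textbf{This work} & $m\,n^{o(1)}/\eps$\\
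\textbf{Lower bound} (for $\eps\ge1/n$) & $\Omega(m/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

We begin by saying how the change in the solution is measured.

\begin{definition}[Updates and movement]\label{def:movement}
Fix $\kappa\ge1$. An instance $(M,b)$ is \emph{valid} if $M$ is an $n\times n$
M-matrix, $b\ge0$, the solution $x^*=M^{-1}b$ is positive, and
$M_{vv}(M^{-1})_{vv}\le\kappa$ for every $v$. The \emph{degree} $d_v$ is one plus
the number of off-diagonal nonzeros that lie in row $v$ or column $v$. An
\emph{update} turns a valid instance into another by changing one entry of $M$
or $b$. Its \emph{movement} is
\[
 \sum_v d_v\left|\ln\frac{x^{*,\mathrm{new}}_v}{x^{*,\mathrm{old}}_v}\right|,
\]
where $d_v$ is the larger of the old and new degrees. The movement of a sequence
of updates is the sum of their movements.
\end{definition}

When $M$ describes an absorbed random walk, $M_{vv}(M^{-1})_{vv}$ is the expected
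number of separate visits to $v$ by a walk started there. For PPR one can take
$\kappa=1/\alpha$.

A star shows what the best possible bound is. Take the equations $x_1=b_1$ and
$x_v=x_1$ for $v\ge2$, and multiply $b_1$ by $1+2\eps$ a total of
$\lceil1/\eps\rceil$ times. Each multiplication forces all $n$ stored
approximations to be rewritten. For $\eps\ge1/n$, the number $T$ of updates and
the movement $\Delta$ are both $O(n)$, including the construction of the star. So
$\Omega((T+\Delta)/\eps)$ time is necessary in the worst case. We match this up to
a subpolynomial factor.

\begin{theorem}[Main result]\label{thm:main}
Given $\kappa\ge1$, $0<\eps\le1$ and a valid instance with diagonal matrix, there
is a data structure that explicitly maintains a vector $x$ with
\[
 x^*_v\le x_v\le(1+\eps)x^*_v\qquad\text{for every }v
\]
after every update. The output is always correct. Any sequence of at most $T$
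updates with movement at most $\Delta$, even if chosen adaptively, is processed
with
\[
 O(n)+\frac{T+\Delta}{\eps}\cdot\Psi,
 \qquad
 \Psi=\Lambda^{O(1)}\exp\!\Bigl(O\bigl(\sqrt{\log n\,\log\Lambda}\bigr)\Bigr),
 \quad \Lambda=\log_2\frac{4n\kappa}{\eps},
\]
expected arithmetic operations. If $\kappa$ and $1/\eps$ are at most
quasi-polynomial in $n$, then $\Psi=n^{o(1)}$.
\end{theorem}

The degree weights cannot be dropped, assuming the online matrix--vector
conjecture (Section~\ref{sec:omv}). When all updates have the same sign, the
movement telescopes. To our knowledge, the resulting bound is the first
almost-linear one for such systems on general directed graphs; see
Table~\ref{tab:summary}.

\begin{corollary}[Monotone updates]\label{cor:monotone}
Let $A\ge0$ and $b\ge0$ undergo $T$ entry changes, which are either all increases
or all decreases. Suppose that at all times $A$ has spectral radius below $1$ and
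at most $m$ nonzeros, where $m\ge n$, and that $\|(I-A)^{-1}\|_\infty\le W$ and
$\|b\|_\infty\le W$. If $W$ and $1/\eps$ are at most quasi-polynomial in $n$, then
a vector $x$ with
\[
 x^*\le x\le(1+\eps)x^*+W^{-1}\one,\qquad x^*=(I-A)^{-1}b,
\]
can be maintained in $(m+T)\,n^{o(1)}/\eps$ total expected time, including
preprocessing.
\end{corollary}

Since $W$ is only an upper bound, the additive term can be made
quasi-polynomially small. In the first two examples below $x^*\ge\one$, so the
guarantee becomes purely relative. Let $P$ be the row-stochastic transition matrix
of a weighted directed graph, and let $Z$ be a vertex set that only grows or only
shrinks.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Katz centrality} under edge insertions only or deletions only: $A$ is
a fixed multiple of the adjacency matrix, $b=\one$, and $W$ bounds the
centralities.
\item \emph{Hitting times} of $Z$: $A$ is $P$ with the columns of $Z$ set to zero,
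$b=\one$, and $W$ bounds the expected hitting and return times.
\item \emph{Probabilities of reaching a vertex $t$ before $Z$}: $A$ is $P$ with
the columns of $Z\cup\{t\}$ set to zero, and $b=P\ee_t$.
\item \emph{PPR from $s$ with $Z$ blocked}, so that walks entering $Z$ are lost:
$A$ is $(1-\alpha)P^\tr$ with the rows of $Z$ set to zero, $b=\alpha\ee_s$, and
any $W\ge n/\alpha$ is a valid bound.
\end{itemize}
Inserting an edge in ordinary PageRank is not monotone, because it dilutes the
other edges at its tail. In that setting we obtain only the bound of
Theorem~\ref{thm:main}, with two entry updates per edge. Explicit maintenance can
indeed require polynomial amortized time there~\cite{JLMOS24}.

The movement can also be small under updates of both signs. The next result
concerns the PPR averages of a signal, which are the equilibrium opinions in a
Friedkin--Johnsen model.

\begin{corollary}\label{cor:signal}
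Let $G$ be a fixed simple undirected graph with $m$ edges and no isolated vertex,
and let $\pi_v$ be the PPR vector of $v$. Suppose that $1/\alpha$ and $1/\eps$ are
at most quasi-polynomial in $n$. For a changing signal $f\in[0,1]^V$, all averages
$\sum_u\pi_v(u)f_u$ can be maintained to additive error $\eps$. Preprocessing takes
$m\,n^{o(1)}/\eps$ expected time, and a change of $f_u$ takes
$\deg(u)\,n^{o(1)}/\eps$ amortized expected time.
\end{corollary}

\subsection{Overview of our method}\label{sec:overview}

An update creates residual at one vertex. A local solver can spread residual until
it is below a tolerance everywhere, at a cost of about one unit for each unit of
tolerance that it fills. The difficulty is to choose the tolerances. If they are
too generous, residual accumulates along long walks and spoils the answer. If they
are too strict, we pay for spreading residual that barely affects the solution.

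The right tolerance at $v$ turns out to be about $\eps d_v/(y^*_v\log n)$, where
$y^*=M^{-\tr}(\dd/x^*)$ and the division is entrywise. The number $y^*_v$ is the
sensitivity of $\sum_wd_w\ln x^*_w$ to a source at $v$. So the cost of filling this
tolerance is proportional to the movement. It is less clear that the tolerance is
safe, since it is designed to control only the average relative error. Our key
inequality (Lemma~\ref{lem:entropy}) shows that it controls every coordinate, at
the loss of one logarithm.

The vector $y^*$ is unknown and changes with the instance. We therefore maintain
approximations $x$ and $y$ together, each setting the tolerances for the other.
Scaling $M$ by these two vectors gives positive row and column sums, which is what
the local solver needs. A correction to either vector disturbs the equations of
the other. Two facts control this feedback: the total mass of the errors never
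increases, and the key inequality makes a round trip contract their density.

Several ingredients come from earlier work. The local solver of
Section~\ref{sec:local} adapts the algorithm of~\cite{LXYZ26} to weighted
nonsymmetric matrices and inexact solves. The comparison on the set of doubled
coordinates and the recursion on smaller volumes are theirs, and the retained
residual comes from the active-set method~\cite{CWY26}. Two-sided scalings of
M-matrices are central to the static algorithms of~\cite{AJSS19,LST26}. We schedule
corrections by the logarithmic method of Bentley and Saxe~\cite{BS80}, and charging
an update to the change in the output goes back at least to Ramalingam and
Reps~\cite{RR96}. Our contribution is the reduction from dynamic maintenance to
local solves, given in Sections~\ref{sec:dynamic} and~\ref{sec:proofs}.

\stitle{AI Declaration.} The results and the text of this paper were produced by an
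AI model.

\section{Preliminaries}\label{sec:prelim}

Indices $v\in V=\{1,\dots,n\}$ are called vertices, and $n\ge2$. Inequalities,
absolute values, positive parts $(\cdot)_+$, quotients and the product $\circ$ of
vectors are entrywise. For weights $\dd=(d_v)$ we write
$\vol(S)=\sum_{v\in S}d_v$. Time means arithmetic operations on real numbers and
memory accesses; we do not analyze bit complexity. Sparse vectors, and the rows and
columns of matrices, are kept in balanced search trees.

A \emph{Z-matrix} has nonpositive off-diagonal entries. All our M-matrices are
nonsingular. A Z-matrix $M$ is an M-matrix exactly when $Mz>0$ for some
$z>0$~\cite{BP94}. The class is closed under transposition and positive diagonal
scaling. A Z-matrix that dominates an M-matrix entrywise is an M-matrix with an
entrywise smaller or equal inverse.

\begin{lemma}[Interpolating an update]\label{lem:interpolate}
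If two valid instances differ in one entry, then every instance on the segment
between them is valid. Along the segment, all coordinates of $x^*$ move weakly in
the same direction.
\end{lemma}

\begin{proof}
Every matrix on the segment dominates the smaller endpoint, so it is an M-matrix.
The vector $M^{-1}b$ is nonincreasing in $M$ and nondecreasing in $b$. This gives
the second claim and the positivity of $x^*$. Finally, let $Q\ge0$ have entries
$Q_{vw}=-M_{vw}/M_{vv}$ for $w\ne v$ and zero diagonal. Then
$M_{vv}(M^{-1})_{vv}=((I-Q)^{-1})_{vv}$, and $Q$ is nonincreasing in each entry of
$M$. So this quantity is largest at an endpoint.
\end{proof}

For $R\ge1$, call a matrix \emph{$R$-bounded} if it is a Z-matrix, all its row and
column sums are at least $1/R$, and all its diagonal entries are at most $R$. Such
a matrix is an M-matrix. Its transpose and its principal submatrices are
$R$-bounded too. The following consequence of the Eulerian Laplacian solver is our
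only use of randomness.

\begin{lemma}[Nearly linear time directed solver~\cite{CKK18}]\label{lem:static}
Let $B$ be $R$-bounded with $e$ nonzeros. Given a vector $f$ and $0<\zeta<1$, one
can compute $h$ with $\|f-Bh\|_2\le\zeta\|f\|_2$ in $e\log^{O(1)}(4eR/\zeta)$
expected time.
\end{lemma}

To obtain this form, add one row and one column to $B$ so that all sums vanish, and
append $-\one^\tr f$ to $f$. The result is an Eulerian Laplacian system. The nonzero
eigenvalues of its symmetrization lie between $1/R$ and $O(eR)$, so changing the
error norm costs a factor polynomial in $eR$. Shift the solution so that its last
coordinate is zero, test the residual, and repeat if the test fails.

We will need solutions whose error has a known sign.

\begin{lemma}[One-sided solves]\label{lem:onesided}
Let $B$ be $R$-bounded with $e$ nonzeros, let $f\ge0$ and $\theta>0$. One can
compute $h\ge0$ with $0\le f-Bh\le\frac\theta4\one$ in
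$e\log^{O(1)}\bigl(4eR(1+\|f\|_1/\theta)\bigr)$ expected time.
\end{lemma}

\begin{proof}
Put $\xi=\theta/(8R^2)$. Apply Lemma~\ref{lem:static} to $f-\frac\xi2\one$ with
absolute residual error $\xi/2$. This gives $\tilde h$ with
$0\le f-B\tilde h\le\xi\one$. Let $h=\tilde h_+$. If $h_v>0$, then
$(Bh)_v\le(B\tilde h)_v\le f_v$. If $h_v=0$, then $(Bh)_v\le0\le f_v$.

For the upper bound, $B\one\ge\one/R$ gives
$\tilde h\ge-\xi B^{-1}\one\ge-\xi R\one$, so $0\le h-\tilde h\le\xi R\one$. The
off-diagonal entries in a row of $B$ have total absolute value at most $R$. Hence
$f-Bh\le(\xi+\xi R^2)\one\le\frac\theta4\one$.
\end{proof}

\section{The local algorithm for directed systems}\label{sec:local}

Throughout this section, $B$ is an $R$-bounded $n\times n$ matrix accessed by
columns. The weights $d_v\ge1$ are real numbers such that column $v$ has at most
$d_v$ nonzeros.

\begin{theorem}[Local solver]\label{thm:local}
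Let $r$ be a sparse vector, let $\tau>0$, and let $N\ge\max\{2,\|r\|_1/\tau\}$.
There is a procedure $\proc{LocalSolve}(B,r,\tau)$ that returns $u$ with
$\vol(\supp u)=O(N\log N)$ and
\begin{equation}\label{eq:local}
 |r-Bu|\le\tau\dd,\qquad
 \|r-Bu\|_1+\langle B^\tr\one,|u|\rangle\le\|r\|_1 .
\end{equation}
With $\lambda=\log_2(4nNR)$, its expected time is
$O(|\supp r|\log n)+N\lambda^{O(1)}\exp\bigl(O(\sqrt{\log N\log\lambda})\bigr)$.
\end{theorem}

The second inequality in \eqref{eq:local} says that the remaining residual and the
residual absorbed by the column sums together have at most the original mass.

\subsection{The complete algorithm}

We first treat $r\ge0$. Fix a branching parameter $\beta\ge2$. Algorithm~\ref{alg:spread}
alternates two operations. A recursive call flattens the part of the residual that
exceeds the target density. A solve on the active set $H$ then sends the flattened
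residual to the boundary, leaving a floor of $\theta d_v/2$ at each active vertex.
The recursive call is an independent instance of the same problem, so the exterior
pushes and budget counters of~\cite{LXYZ26} are not needed.

\begin{algorithm}[H]
\caption{$\proc{Spread}(j,r,\theta)$}
\label{alg:spread}
\small
\KwIn{A level $j\ge0$, a threshold $\theta>0$, and $r\ge0$ with $\|r\|_1\le\beta^j\theta$.}
\KwOut{A vector $u\ge0$. We write $\rho=r-Bu$ for the current residual.}
$u\leftarrow0$\;
\lIf{$j=0$}{\Return $u$}
\While{true}{
 $g\leftarrow(\rho-2\theta\dd)_+$; $\mu\leftarrow\|g\|_1$; $\theta'\leftarrow\max\{\theta,\mu/\beta^{j-1}\}$\;
 $u\leftarrow u+\proc{Spread}(j-1,g,\theta')$\nllabel{line:child}\;
 \lIf{$\theta'=\theta$}{\Return $u$}
 $H\leftarrow\supp u\cup\{v:\rho_v>\theta d_v\}$\;
 Compute $h$ by Lemma~\ref{lem:onesided} for $B_{HH}$, $f=(\rho-\theta\dd/2)_H$ and $\theta$; extend it by zero\;
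 $u\leftarrow u+h$\nllabel{line:solve}\;
}
\end{algorithm}

\subsection{Analysis}

A \emph{round} is one iteration of the loop. The next three lemmas are proved
together by induction on $j$. They apply to every finite prefix of an execution,
and termination follows from the last of them.

\begin{lemma}\label{lem:spread}
After every line of Algorithm~\ref{alg:spread}, we have $u\ge0$, $\rho\ge0$, and
\begin{equation}\label{eq:floor}
 \rho_v\ge\theta d_v/2,\qquad u_v\ge\theta/(4R)\qquad\text{for all }v\in\supp u.
\end{equation}
Consequently $\vol(\supp u)\le2\|r\|_1/\theta$ and $u\le R\|r\|_1\one$. After
line~\ref{line:child}, $\rho\le(2j+1)\theta'\dd$. After line~\ref{line:solve},
$\supp u=H$. On return, $\rho\le(2j+1)\theta\dd$.
\end{lemma}

\begin{proof}
For $j=0$ we have $r_v\le\theta\le\theta d_v$. Let $j\ge1$. The recursive call is
admissible because $\|g\|_1\le\beta^{j-1}\theta'$. If it returns $u'$, the new
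residual is
\[
 \min\{\rho,2\theta\dd\}+(g-Bu').
\]
By induction, both terms are nonnegative and their sum is at most
$2\theta\dd+(2j-1)\theta'\dd\le(2j+1)\theta'\dd$. The first term supplies the floor
on the old support. The second supplies it on $\supp u'$, where also
$u'_v\ge\theta'/(4R)\ge\theta/(4R)$.

The vector $f$ is therefore nonnegative. After line~\ref{line:solve}, the residual
at $v\in H$ lies in $[\theta d_v/2,3\theta d_v/4]$, and residuals outside $H$ have
not decreased. A vertex of $H$ outside the old support has lost at least $\theta/4$
of residual. Hence $Rh_v\ge(Bh)_v\ge\theta/4$ at such a vertex. This proves
\eqref{eq:floor} and $\supp u=H$.

Finally, summing $\rho=r-Bu$ gives
\begin{equation}\label{eq:mass}
 \|\rho\|_1+\langle B^\tr\one,u\rangle=\|r\|_1 .
\end{equation}
Together with \eqref{eq:floor} and $B^\tr\one\ge\one/R$, this gives the bounds on
the volume and on $u$.
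\end{proof}

A solve can concentrate residual again. The amount that it concentrates is
controlled by the coordinates that it more than doubles.

\begin{lemma}\label{lem:doubling}
Consider a round that reaches line~\ref{line:solve}. Let $u$ be the vector just
before that line, and let $D=\{v:h_v>u_v\}$. The value of $\mu$ in the next round
satisfies
\[
 \mu_{\rm next}\le(4j+2)\,\mu\,\vol(D)/\beta^{j-1}.
\]
\end{lemma}

\begin{proof}
Let $\rho=r-Bu$ and $w=(h-u)_+$. Then $h\le u+w$ and $\supp w=D\subseteq H$. After
the solve, the vertices of $H$ contribute nothing to $\mu_{\rm next}$. For
$v\notin H$ we have $\rho_v\le\theta d_v$ and $-(Bu)_v=\rho_v-r_v\le\theta d_v$.
The vectors $h,u,w$ vanish at $v$, so the new residual there is
\[
 \rho_v-(Bh)_v\le\rho_v-(Bu)_v-(Bw)_v\le2\theta d_v-(Bw)_v .
\]
Since $(Bw)_v\le0$ outside $D$ and $\one^\tr Bw\ge0$, it follows that
\[
 \mu_{\rm next}\le-\sum_{v\notin D}(Bw)_v\le\sum_{v\in D}(Bw)_v .
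\]
Now $w\ge h-u$, with equality on $D$. Thus, for $v\in D$,
\[
 (Bw)_v\le(Bh)_v-(Bu)_v\le\rho_v+(\rho_v-r_v)\le2(2j+1)\theta'd_v .
\]
The round did not return, so $\theta'=\mu/\beta^{j-1}$.
\end{proof}

\begin{lemma}\label{lem:rounds}
A call at level $j\ge1$ has $O\bigl(\beta\log^2(4R\beta^j)\bigr)$ rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spread}, a positive coordinate of $u$ lies between $\theta/(4R)$
and $R\beta^j\theta$. Coordinates never decrease, so a vertex belongs to $D$ at most
$1+\log_2(4R^2\beta^j)$ times. All the sets $D$ lie in a growing support of volume at
most $2\beta^j$. Hence only $O(j\beta\log(4R\beta^j))$ rounds have
$\vol(D)>\beta^{j-1}/(8j+4)$.

Every other nonreturning round halves $\mu$, by Lemma~\ref{lem:doubling}. In a
nonreturning round, $\beta^{j-1}\theta<\mu\le\beta^j\theta$. So at most
$1+\log_2\beta$ such rounds occur consecutively. Multiplying the two counts proves
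the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Set
\[
 \ell=\left\lceil\sqrt{\log N/\log\lambda}\right\rceil,\qquad
 \theta=\frac{\tau}{2\ell+1},\qquad
 \beta=\max\bigl\{2,((2\ell+1)N)^{1/\ell}\bigr\}.
\]
Run $\proc{Spread}(\ell,\cdot,\theta)$ on the positive and negative parts of $r$, and
return the difference of the results. Both residuals lie between $0$ and $\tau\dd$,
which gives the first inequality in \eqref{eq:local}. Adding the two copies of
\eqref{eq:mass} gives the second. The volume of the support is at most
$2(2\ell+1)N$.

A call at level $j$ scans its input once and lists the at most $\beta^j$ vertices
with $r_v>\theta d_v$. Any other vertex with $\rho_v>\theta d_v$ appears in a column
indexed by $\supp u$. Also, $g$ has at most $\beta^j$ nonzeros. So a round costs
$\beta^j\lambda^{O(1)}$ expected time outside the recursive call, including the
child's scan of $g$. Let $E_j$ bound the expected time of a level-$j$ call after its
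scan. Since $\log\beta^\ell=O(\lambda)$, Lemma~\ref{lem:rounds} gives
\[
 E_j\le O(\beta\lambda^2)\bigl(\beta^j\lambda^{O(1)}+E_{j-1}\bigr),\qquad E_0=O(1).
\]
Therefore $E_\ell\le\beta^{\ell+1}\lambda^{O(\ell)}\le N^{1+1/\ell}\lambda^{O(\ell)}$,
and the choice of $\ell$ gives the stated time.
\end{proof}

\section{Extending the method to dynamic systems}\label{sec:dynamic}

We first describe the state of the data structure and its guarantees, and deduce
Theorem~\ref{thm:main} and its corollaries. The procedures are given in
Section~\ref{sec:algorithm}, and the guarantees are proved in
Section~\ref{sec:proofs}.

\subsection{Dynamic guarantees and the main result}

Fix the parameters
\[
 \sigma=\frac{\eps}{180(1+\ln(6n^2))},\qquad
 L=\lceil\log_2(2n^2)\rceil,\qquad
 \delta=\frac1{2L+20},\qquad
 \eta=\frac{\delta\sigma}{2}.
\]
A \emph{state} consists of a valid instance $(M,b)$, positive vectors $x$ and $y$,
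and real weights $\dd$. Between updates, $d_v$ equals the degree of $v$. During an
update it is at least the current degree and at most $2n$, so that
$\vol(V)\le2n^2\le2^L$. Define
\[
 K=\diag(y)\,M\diag(x),\qquad a=y\circ(Mx-b),\qquad c=x\circ(M^\tr y).
\]
The matrix $K$ is not stored, since each of its entries can be computed when needed.
Its sums are
\begin{equation}\label{eq:sums}
 K\one=a+y\circ b\ge a,\qquad K^\tr\one=c .
\end{equation}
We aim for $a=\sigma\dd$ and $c=\dd$. These are the stationarity equations of the
barrier function $\sum_vd_v\ln x_v-\sigma\sum_vd_v\ln(Mx-b)_v$, as in an interior
point method. The \emph{error} of the state is the pair $(p,q)$, where
$p=\sigma\dd-a$ and $q=\dd-c$.

\begin{condition}[Centered state]\label{cond:centered}
The error satisfies $|p|\le\sigma\dd/2$ and $|q|\le\dd/2$.
\end{condition}

The relative error of $x$ is governed by $K^{-1}a$, and $a\le3\sigma c$ in a centered
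state. The identity $K^{-\tr}c=\one$ is immediate from \eqref{eq:sums}, but we need to
bound $K^{-1}c$. The next lemma shows that removing the transpose costs only a
logarithm, whatever the entries of $K$ are.

\begin{lemma}[Key inequality]\label{lem:entropy}
Let $K$ be any Z-matrix with $K\one\ge0$ and $c:=K^\tr\one>0$. Then
\[
 (K^{-1}c)_v\le1+\ln\frac{\|c\|_1}{c_v}\qquad\text{for every }v.
\]
\end{lemma}

\begin{lemma}[Centered states are accurate]\label{lem:centered}
In a centered state, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $0\le K^{-1}a\le\frac{\eps}{60}\one$ and $x^*\le x\le(1+\frac{\eps}{59})x^*$.
\item $y\le\frac32y^*$, where $y^*=M^{-\tr}(\dd/x^*)$.
\item $K$ is $R$-bounded for $R=\max\{3n^2\kappa,2/\sigma\}$.
\end{enumerate}
\end{lemma}

To keep the state centered, we store the error in pieces. A \emph{packet} is a pair
$(\bar p,\bar q)$ of sparse vectors. Its \emph{mass} is $\|\bar p\|_1+\|\bar q\|_1$.
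It is \emph{light} if $|\bar p|\le\delta\sigma\dd$ and $|\bar q|\le\delta\dd$.

\begin{condition}[Stored error]\label{cond:packets}
Each of the slots $0,\dots,L$ is empty or holds one light packet, and these packets
sum to $(p,q)$. A packet in slot $i<L$ has mass at most $3\eta2^i$.
\end{condition}

Since $(L+1)\delta\le1/2$, Condition~\ref{cond:packets} implies
Condition~\ref{cond:centered}. The procedure \proc{Repair} uses two local solves to
turn two light packets into one.

\begin{lemma}[Merging two packets]\label{lem:repair}
Suppose that the error is the sum of at most $L+2$ light packets, and apply
\proc{Repair} to the sum of two of them. Then $x$ and $y$ stay positive, and both
local solves are called in centered states. The returned packet is light, and its
mass is at most that of the input. The new error is the sum of this packet and the
untouched ones.
\end{lemma}

An update is carried out in small \emph{steps}. Each step creates one light packet,
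which is then added to the slots as in a binary counter.

\begin{lemma}[Work per step]\label{lem:work}
Every step preserves Condition~\ref{cond:packets}. Starting from empty slots, the
first $k$ steps take at most $k\Psi$ expected time, with $\Psi$ of the form given in
Theorem~\ref{thm:main}.
\end{lemma}

\begin{lemma}[Movement pays for steps]\label{lem:steps}
An update of movement $\Delta'$ uses $O((1+\Delta')/\eta)$ steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A valid diagonal instance has $b>0$ and $\dd=\one$. Set
\[
 x_v=\frac{b_v}{(1-\sigma)M_{vv}},\qquad y_v=\frac{1-\sigma}{b_v}.
\]
Then $a=\sigma\one$ and $c=\one$, so Condition~\ref{cond:packets} holds with empty
slots. By Lemma~\ref{lem:work} it holds after every update, and
Lemma~\ref{lem:centered}(i) gives the accuracy of $x$. By Lemma~\ref{lem:steps} there
are $O((T+\Delta)/\eta)$ steps. Since $1/\eta=O(\eps^{-1}\log^2n)$,
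Lemma~\ref{lem:work} gives the running time after enlarging $\Psi$.

The output of every static solve is tested. So correctness, and all bounds on the
numbers and sizes of the solves, hold for every outcome of the random choices. Each
solve uses fresh randomness, and its expected time bound holds conditionally on the
past. Thus the updates may be adaptive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monotone}]
Use $M=I-A$, and replace $b$ by $b+\one/(2W^2)$. This raises each coordinate of the
solution by at most $1/(2W)$. Start from the diagonal of the initial matrix, insert
its off-diagonal entries, and then apply the given changes. All these instances are
valid with $\kappa=W$, and their solutions lie in $[1/(2W^2),2W^2]$.

In each of the two phases, every coordinate is monotone. The sparsity patterns are
all contained in a single pattern with at most $m$ off-diagonal entries. Hence
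$\Delta\le2(n+2m)\ln(4W^4)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signal}]
Let $A$ be the adjacency matrix. Put $M=\diag(\deg)-(1-\alpha)A$ and
$b_v=\alpha\deg(v)(1+f_v)$. Then $x^*_v=1+\sum_u\pi_v(u)f_u\in[1,2]$, and we may take
$\kappa=1/\alpha$. Building $M$ from its diagonal raises each coordinate from at least
$\alpha$ to at most $2$, with movement $O(m\log(2/\alpha))$.

Since $\one^\tr M=\alpha\deg^\tr$, a change of $f_u$ alters $\sum_v\deg(v)x^*_v$ by at
most $\deg(u)$. All coordinates move in one direction, $x^*\ge\one$, and
$d_v\le3\deg(v)$. So its movement is at most $3\deg(u)$. Apply
Theorem~\ref{thm:main} with accuracy $\eps/2$.
\end{proof}

\subsection{The complete dynamic algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:repair} corrects $y$ first and $x$ second. The first correction may
multiply the density of $\bar p$ by a constant. The second removes this excess, and
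by the key inequality it has little effect on $\bar q$. In each line, $K$, $a$ and $c$
denote their values at the start of that line. The entries of $a$ and $c$ are
computed from $M$ only where they are needed.

\begin{algorithm}[H]
\caption{$\proc{Repair}(\bar p,\bar q)$}
\label{alg:repair}
\small
\KwIn{A packet with $|\bar p|\le2\delta\sigma\dd$ and $|\bar q|\le2\delta\dd$.}
\KwOut{A light packet. The vectors $x$ and $y$ are changed in place.}
$z\leftarrow\proc{LocalSolve}(K^\tr,\bar q,\delta/2)$\;
$\bar q\leftarrow\bar q-K^\tr z$;\quad $\bar p\leftarrow\bar p-a\circ z$;\quad $y\leftarrow y\circ(\one+z)$\nllabel{line:dual}\;
$u\leftarrow\proc{LocalSolve}(K,\bar p,\delta\sigma/2)$\;
$\bar p\leftarrow\bar p-Ku$;\quad $\bar q\leftarrow\bar q-c\circ u$;\quad $x\leftarrow x\circ(\one+u)$\nllabel{line:primal}\;
\Return $(\bar p,\bar q)$\;
\end{algorithm}

A step adds a number $t$, of either sign, to one quantity. There are three kinds.
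\begin{itemize}[leftmargin=*,itemsep=3pt]
\item A step on $M_{vw}$, where $v=w$ is allowed, has $|t|\le\eta/(y_vx_w)$. It creates
the packet $(-ty_vx_w\ee_v,\,-ty_vx_w\ee_w)$.
\item A step on $b_v$ has $|t|\le\eta/y_v$. It creates the packet $(ty_v\ee_v,\,0)$.
\item A step on $d_v$ has $|t|\le\eta$. It creates the packet $(\sigma t\ee_v,\,t\ee_v)$.
If $t<0$, we also multiply the $v$-entries of all stored packets by $(d_v+t)/d_v$, and
add the removed amounts to the new packet.
\end{itemize}
In each case the sum of all packets changes exactly as the error does.

\begin{algorithm}[H]
\caption{Processing an update}
\label{alg:update}
\small
\SetKwProg{Fn}{Procedure}{:}{}
\Fn{$\proc{Update}(\text{entry},\text{value})$}{
 \lIf{an off-diagonal $M_{vw}$ becomes nonzero}{$\proc{Move}(d_v,d_v+1)$; $\proc{Move}(d_w,d_w+1)$}
 $\proc{Move}(\text{entry},\text{value})$\;
 \lIf{an off-diagonal $M_{vw}$ became zero}{$\proc{Move}(d_v,d_v-1)$; $\proc{Move}(d_w,d_w-1)$}
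}
\BlankLine
\Fn{$\proc{Move}(\text{quantity},\text{target})$}{
 \While{the quantity differs from the target}{
  Take the largest permitted step toward the target, without passing it\;
  Let $\mathcal P$ be the new packet; $i\leftarrow0$\;
  \While{slot $i$ holds a packet $\mathcal P'$}{
   Empty slot $i$;\quad $\mathcal P\leftarrow\proc{Repair}(\mathcal P+\mathcal P')$;\quad $i\leftarrow\min\{i+1,L\}$\;
  }
  Store $\mathcal P$ in slot $i$\;
 }
}
\end{algorithm}

We regard the merges that follow a step as part of that step.

\section{Proofs of the dynamic guarantees}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:entropy}}

We test the equation for a row of $K^{-1}$ against the logarithm of that row. This is
the familiar entropy-dissipation computation for Markov chains.

\begin{proof}
Since $K^\tr\one>0$, the matrix $K$ is an M-matrix. Adding $t(nI-\one\one^\tr)$ with
$t>0$ preserves all row and column sums and makes every off-diagonal entry negative.
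The inverse is then strictly positive. By letting $t\to0$, we may assume that
$K^{-1}>0$.

Let $g=K^{-\tr}\ee_v>0$ and $s=K\one$. Then
\[
 \langle g,c\rangle=(K^{-1}c)_v,\qquad \langle g,s\rangle=1,\qquad \|s\|_1=\|c\|_1 .
\]
Moreover, $c^\tr K^{-1}=\one^\tr$ gives $g_v=(K^{-1})_{vv}\le1/c_v$. From
$K^\tr g=\ee_v$ we obtain
\[
 \ln g_v=\sum_{u,w}g_uK_{uw}\ln g_w
 =\sum_{u\ne w}K_{uw}\,g_u\ln\frac{g_w}{g_u}+\sum_ug_us_u\ln g_u .
\]
In the first sum, $K_{uw}\le0$ and $g_u\ln(g_w/g_u)\le g_w-g_u$. So this sum is at least
\[
 \sum_{u,w}K_{uw}(g_w-g_u)=\langle g,c\rangle-\langle g,s\rangle=(K^{-1}c)_v-1 .
\]
In the second sum, the numbers $g_us_u$ form a probability distribution. By Jensen's
inequality,
\[
 \sum_ug_us_u\ln\frac1{g_u}\le\ln\sum_us_u=\ln\|c\|_1 .
\]
Combining these bounds gives
$(K^{-1}c)_v\le1+\ln g_v+\ln\|c\|_1\le1+\ln(\|c\|_1/c_v)$.
\end{proof}

The logarithm is necessary. For the directed path with $K_{vv}=n-v+1$ and
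$K_{v,v-1}=-K_{vv}$ for $v\ge2$, we have $c=\one$ and
$(K^{-1}c)_n=1+\frac12+\dots+\frac1n$.

\subsection{Proof of Lemma~\ref{lem:centered}}

\begin{proof}
A centered state satisfies
\begin{equation}\label{eq:ac}
 \tfrac12\sigma\dd\le a\le\tfrac32\sigma\dd,\qquad
 \tfrac12\dd\le c\le\tfrac32\dd .
\end{equation}
In particular $0<a\le3\sigma c$, $c_v\ge1/2$ and $\|c\|_1\le3n^2$. By \eqref{eq:sums},
Lemma~\ref{lem:entropy} applies, and
\[
 0\le K^{-1}a\le3\sigma\bigl(1+\ln(6n^2)\bigr)\one=\frac{\eps}{60}\one .
\]
The definitions give $K^{-1}a=\diag(x)^{-1}M^{-1}(Mx-b)=\one-x^*/x$. As $\eps\le1$, this
proves (i).

For (ii), we have $M^\tr y=c/x\le\frac32\dd/x^*$. Multiply by $M^{-\tr}\ge0$.

For (iii), the lower bounds on the sums follow from \eqref{eq:sums} and \eqref{eq:ac}.
To bound $K_{vv}$, let $h=K^{-1}\ee_v\ge0$ and let $w$ maximize $h_w$. Then
$(Kh)_w\ge(K\one)_wh_w>0$, so $w=v$. Hence $1=\langle c,h\rangle\le3n^2h_v$. Diagonal
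scaling does not change the product $K_{vv}h_v=M_{vv}(M^{-1})_{vv}\le\kappa$. Therefore
$K_{vv}\le3n^2\kappa$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}

\begin{proof}
At most $L$ packets are untouched, and $(L+10)\delta=1/2$. So the state is centered
whenever the packet being repaired satisfies
\begin{equation}\label{eq:room}
 |\bar p|\le10\delta\sigma\dd,\qquad|\bar q|\le10\delta\dd .
\end{equation}
In that case Lemma~\ref{lem:centered}(iii) allows us to apply Theorem~\ref{thm:local} to
$K$ and to $K^\tr$. The bound \eqref{eq:room} holds at the start.

\emph{Correcting $y$.} Replacing $y$ by $y\circ(\one+z)$ changes $c$ to $c+K^\tr z$ and
$a$ to $a+a\circ z$. Thus line~\ref{line:dual} records the change in the error exactly.
By \eqref{eq:local} and \eqref{eq:ac},
\[
 |K^\tr z|\le|\bar q|+|\bar q-K^\tr z|\le\tfrac52\delta\dd\le5\delta c .
\]
Since $K^{-\tr}\ge0$ and $K^{-\tr}c=\one$, we get $|z|\le5\delta\one$. Hence $y$ stays
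positive and $|a\circ z|\le\frac{15}2\delta\sigma\dd$. After line~\ref{line:dual},
\begin{equation}\label{eq:middle}
 |\bar p|\le\tfrac{19}2\delta\sigma\dd,\qquad|\bar q|\le\tfrac12\delta\dd ,
\end{equation}
so \eqref{eq:room} still holds. The mass has not increased, because $0<a\le K\one$ and
\eqref{eq:local} give, for the original $\bar q$,
\[
 \|\bar q-K^\tr z\|_1+\|a\circ z\|_1
 \le\|\bar q-K^\tr z\|_1+\langle K\one,|z|\rangle\le\|\bar q\|_1 .
\]

\emph{Correcting $x$.} Now let $K,a,c,\bar p,\bar q$ refer to the state after
line~\ref{line:dual}. Replacing $x$ by $x\circ(\one+u)$ changes $a$ to $a+Ku$ and $c$ to
$c+c\circ u$, as recorded in line~\ref{line:primal}. By \eqref{eq:local},
\eqref{eq:middle} and \eqref{eq:ac}, we have $|Ku|\le10\delta\sigma\dd\le20\delta a$.
Lemma~\ref{lem:centered}(i) then gives
\[
 |u|\le20\delta K^{-1}a\le\tfrac13\delta\one .
\]
Hence $x$ stays positive and $|c\circ u|\le\frac12\delta\dd$. The final packet has first
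component at most $\frac12\delta\sigma\dd$ and second component at most $\delta\dd$ in
absolute value, so it is light. Since $K^\tr\one=c$, \eqref{eq:local} gives
$\|\bar p-Ku\|_1+\|c\circ u\|_1\le\|\bar p\|_1$. So the mass again does not increase.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:work}}

\begin{proof}
A step on an entry of $M$ or $b$ creates a packet with at most two nonzeros, each of
absolute value at most $\eta$. A step that raises $d_v$ keeps all stored packets light.
A step that lowers $d_v$ keeps them light by rescaling, and does not increase their
masses. The removed amounts are $|t|p_v/d_v$ and $|t|q_v/d_v$, whose absolute values are
at most $\sigma|t|/2$ and $|t|/2$. So the packet created by a step on $d_v$ has entries
of absolute value at most $\frac32\sigma\eta$ and $\frac32\eta$.

In all cases the new packet is light and has mass at most $3\eta$. The instance is valid
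by Lemma~\ref{lem:interpolate}, and there are at most $L+2$ packets. Thus
Lemma~\ref{lem:repair} applies to every merge. A merge at slot $i<L$ combines two packets
of mass at most $3\eta2^i$ each. This restores Condition~\ref{cond:packets}.

We next bound the cost of a merge at slot $i$. Both local solves have tolerance
$\tau\ge\eta$. If $i<L$, their inputs have $\ell_1$-norm at most $6\eta2^i$, since neither
correction increases the mass. If $i=L$, their inputs are at most $19\tau\dd$ in absolute
value, by the input bound on $\bar q$ and by \eqref{eq:middle}; also $\vol(V)\le2^L$. In
both cases Theorem~\ref{thm:local} applies with $N=19\cdot2^i=O(n^2)$ and
$\lambda=O(\Lambda)$.

The vectors $z$ and $u$ have supports of volume $O(2^iL)$. So
lines~\ref{line:dual} and~\ref{line:primal} read $O(2^iL)$ entries of $M$, and add
$O(2^iL)$ nonzeros to the packet. By induction, a packet in slot $i<L$ has $O(2^iL^2)$
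nonzeros. A packet in slot $L$ has at most $2n\le2^L$. Altogether, a merge at slot $i$
takes
\[
 2^i\Lambda^{O(1)}\exp\!\Bigl(O\bigl(\sqrt{\log n\log\Lambda}\bigr)\Bigr)
\]
expected time. In the first $k$ steps, at most $k/2^i$ packets arrive at slot $i$, so
there are at most $k/2^i$ merges there. The rest of a step takes $O(L\log n)$ time.
Summing over the $L+1$ slots proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}}

\begin{proof}
An update uses at most $2\lceil1/\eta\rceil$ steps on the weights. While the entry itself
is moving, $\dd$ is fixed and equals the vector of degrees in
Definition~\ref{def:movement}. Let $\Phi=\sum_vd_v\ln x^*_v$. By
Lemma~\ref{lem:interpolate}, $\Phi$ is monotone along the update, and its total change has
absolute value $\Delta'$. Differentiating $Mx^*=b$ gives
\[
 \frac{\partial\Phi}{\partial M_{vw}}=-y^*_vx^*_w,\qquad
 \frac{\partial\Phi}{\partial b_v}=y^*_v .
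\]

Fix a step, and hold $x$ and $y$ at their values at its start. At every intermediate value
of the entry, the instance is valid and the error is a sum of at most $L+2$ light packets.
The state is therefore centered, and Lemma~\ref{lem:centered} gives
\[
 y_vx_w\le\tfrac32\cdot\tfrac{60}{59}\,y^*_vx^*_w\le2y^*_vx^*_w,
 \qquad y_v\le2y^*_v .
\]
Every step except the last has the largest permitted length, which is $\eta/(y_vx_w)$ or
$\eta/y_v$. Integrating the derivative shows that such a step changes $\Phi$ by at least
$\eta/2$. So there are at most $1+2\Delta'/\eta$ steps on the entry.
\end{proof}

\subsection{The degree weights are necessary}\label{sec:omv}

Let $\Delta_0$ be the movement with every $d_v$ replaced by $1$. We show that, under the
online matrix--vector conjecture, no word-RAM algorithm runs in time
$O((n+T+\Delta_0)\,n^{1-\gamma})$ for a constant $\gamma>0$. This holds even for
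$\kappa=\eps=1$, and even if only one coordinate is reported.

The conjecture implies the following statement~\cite{HKNS15}. Given
$Q\in\{0,1\}^{k\times k}$ and then $k$ online pairs $u,w\in\{0,1\}^k$, no bounded-error
algorithm decides whether $u^\tr Qw>0$ for each pair in total time $O(k^{3-\gamma})$. We use
the usual layered encoding. Consider the triangular system with $n=2k+1$ unknowns
\[
 x_i=b_i,\qquad x'_j=1+\sum_iQ_{ij}x_i,\qquad x''=1+\sum_jw_jx'_j .
\]
Initially $b_i=1$ and $w=0$. For a pair $(u,w)$, raise $b_i$ to $10k^2$ wherever $u_i=1$,
and insert the entries of $w$. Then $x''\le3k^2$ if $u^\tr Qw=0$, and $x''\ge10k^2$
otherwise. Read $x''$ and undo the changes.

Including the construction of the system, there are $O(k^2)$ updates in $O(k)$ monotone
phases. All values lie between $1$ and a polynomial in $k$, so $\Delta_0=O(k^2\log k)$. The
assumed running time would be $O(k^{3-\gamma}\log k)$, a contradiction.

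\begin{thebibliography}{JLMOS24}

\bibitem[ACL06]{ACL06}
R.~Andersen, F.~Chung, and K.~Lang.
Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

\bibitem[AJSS19]{AJSS19}
A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford.
Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph
kernels, and other applications. In \emph{SODA}, 2019. arXiv:1810.02348.

\bibitem[BCG10]{BCG10}
B.~Bahmani, A.~Chowdhury, and A.~Goel.
Fast incremental and personalized PageRank. \emph{Proc. VLDB Endowment}, 4(3), 2010.

\bibitem[BNS19]{BNS19}
J.~van~den Brand, D.~Nanongkai, and T.~Saranurak.
Dynamic matrix inverse: improved algorithms and matching conditional lower bounds.
In \emph{FOCS}, 2019.

\bibitem[BP94]{BP94}
A.~Berman and R.~J. Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}, Chapter~6. SIAM, 1994.

\bibitem[BS80]{BS80}
J.~L. Bentley and J.~B. Saxe.
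Decomposable searching problems I: static-to-dynamic transformation.
\emph{J. Algorithms}, 1(4), 1980.

\bibitem[CKK$^+$18]{CKK18}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford.
Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations.
In \emph{FOCS}, 2018. arXiv:1811.10722.

\bibitem[CWY26]{CWY26}
G.~Cui, Z.~Wei, and M.~Yang.
Revisiting local push: faster algorithms and optimal query complexity for PageRank and
effective resistance. arXiv:2609.12076, 2026.

\bibitem[DGGP19]{DGGP19}
D.~Durfee, Y.~Gao, G.~Goranci, and R.~Peng.
Fully dynamic spectral vertex sparsifiers and applications. In \emph{STOC}, 2019.

\bibitem[FGY25]{FGY25}
A.~Farfan, M.~Ghadiri, and J.~Yang.
Entrywise approximate solutions for SDDM systems in almost-linear time.
arXiv:2511.16570, 2025.

\bibitem[GNY25]{GNY25}
M.~Ghadiri, H.-A. Nguyen, and J.~Yang.
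Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054, 2025.

\bibitem[HKNS15]{HKNS15}
M.~Henzinger, S.~Krinninger, D.~Nanongkai, and T.~Saranurak.
Unifying and strengthening hardness for dynamic problems via the online matrix-vector
multiplication conjecture. In \emph{STOC}, 2015.

\bibitem[Inc26]{Inc26}
Incremental all-pairs effective resistance in almost-linear time.
Preprint, arXiv:2612.24247, 2026.

\bibitem[JLMOS24]{JLMOS24}
R.~Jayaram, J.~{\L}acki, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski.
Dynamic PageRank: algorithms and lower bounds. In \emph{ICALP}, 2024.

\bibitem[LST26]{LST26}
C.-H. Liu, A.~Sidford, and T.-W. Tu.
Near-optimal parallel M-matrix scaling. arXiv:2610.22302, 2026.

\bibitem[LXYZ26]{LXYZ26}
R.-H. Li, Q.~Xu, Y.~Yang, and J.~Zhou.
Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

\bibitem[PSYZ26]{PSYZ26}
R.~Peng, S.~Sachdeva, J.~Yang, and Y.~Zhao.
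Fully dynamic random-walk quantities on undirected expanders and $\kappa$-uniform directed
graphs. arXiv:2610.17712, 2026.

\bibitem[RR96]{RR96}
G.~Ramalingam and T.~Reps.
On the computational complexity of dynamic graph problems.
\emph{Theoret. Comput. Sci.}, 158, 1996.

\bibitem[San04]{San04}
P.~Sankowski.
Dynamic transitive closure via dynamic matrix inverse. In \emph{FOCS}, 2004.

\bibitem[ZLG16]{ZLG16}
H.~Zhang, P.~Lofgren, and A.~Goel.
Approximate personalized PageRank on dynamic graphs. In \emph{KDD}, 2016.

\end{thebibliography}

\end{document}
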